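\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tX}{\tilde X}
\newcommand{\tN}{\tilde N}
\newcommand{\tS}{\tilde S}

\title{Outliers Propagate Like Flows:\\ Optimal Root Cause Analysis from Marginal Anomaly Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Root Cause Analysis (RCA) asks which causal mechanisms broke when an anomaly occurred. Often the only evidence is one anomalous sample, summarised by a marginal anomaly score for each variable. Existing tests based on these scores assume a polytree and a typicality condition, and it was not known how much of the evidence they use. We determine how much evidence there is, for monotone mechanisms on any directed graph, with feedback loops, hidden variables and any number of root causes. Read each score as both the demand and the capacity of its node. Let $I_R(s)$ be the least supply that must be added outside a set $R$ of sources so that each demand can be met by a flow. We prove that the largest probability of the score vector $s$, over all monotone models and all faults at $R$, is $e^{-I_R(s)}$ up to a factor that does not depend on $s$. This gives a $p$-value, computable in polynomial time, whose exponent no valid test can improve. It can expose a root cause that has the lowest score in the system and shows no jump from its parents. For a single root cause in a DAG, we show that the best error exponent attainable without a preset threshold is $(\sqrt5-1)/2$. One pass through a causal order attains it, and knowing the full structural causal model does not improve it. Finally, we show that without monotonicity the scores downstream of a root cause obey no law at all.
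\end{abstract}

\section{Introduction}\label{sec:intro}

A fault in one part of a system usually makes many other parts look anomalous. Root Cause Analysis (RCA) is the problem of telling the faulty parts from those that inherit the anomaly. In causal terms, the root causes are the variables whose mechanisms were replaced. In cloud operations, or in the diagnosis of an individual patient, they often have to be found from a single anomalous sample.

Methods for a single sample differ in how much of the causal model they need. Budhathoki et al.~\cite{budhathoki} use the full structural causal model. Li et al.~\cite{li} and Schkoda and Janzing~\cite{schkoda} need no graph, but rely on linear equations and the joint covariance matrix. Guo et al.~\cite{guo} recover several mean shifts in nonlinear models by regressing on candidate parents. Pham~\cite{pham} uses a division of each component's measurements into internal and external ones. Ebtekar et al.~\cite{ebtekar} prove general laws for algorithmic randomness deficiency, which is not computable. Traversal methods such as~\cite{chen} use only the graph and a threshold above which a variable counts as anomalous.

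Our starting point is the work of Orchard, Okati et al.~\cite{orchard}. They point out that conditional distributions are hardest to estimate exactly where anomalies lie, and propose to work with marginal anomaly scores instead. Their SMOOTH TRAVERSAL looks for the largest jump in score from a parent to a child, and needs no threshold. Their SCORE ORDERING shortlists the highest scores, and needs no graph. The guarantees assume that the graph is a polytree. They also assume \emph{score typicality}, an inequality between conditional and marginal scores that is proved in~\cite{orchard} for monotone cause-effect pairs and, approximately, for randomly drawn causes. The marginal-score tests with which Orchard, Faller and Janzing~\cite{falsify} falsify causal graphs rest on the same two assumptions. Examples with paths of opposite signs show that the polytree assumption cannot simply be deleted~\cite{li,ebtekar}.

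This leaves the basic question open. \emph{Given a graph and a vector of marginal scores, which sets of root causes can be ruled out, and with what confidence?}

\subsection{Our contributions}

We answer this question for monotone mechanisms, in which increasing a cause never decreases its effect. The graph, the faults and the number of root causes are unrestricted, and typicality is not assumed. The answer is that marginal scores behave like a flow that starts at the root causes, where each node can pass on at most its own score.

Section~\ref{sec:prelim} gives the setting. In Section~\ref{sec:main} we define the cost $I_R(s)$ of explaining the scores $s$ by the root causes $R$, as the value of a flow problem. Our main result, Theorem~\ref{thm:main}, shows that the largest probability of $s$ over all monotone models is $e^{-I_R(s)}$, up to a factor independent of $s$. It yields an optimal $p$-value and a complete description of the score patterns that $R$ can produce. We then characterise the graphs on which score jumps already contain all the evidence, and propose FLOW SCREENING for the others. For a single root cause we find the optimal threshold-free error exponent, and attain it with RELATIVE TRAVERSAL. Last, we solve the same extremal problem for arbitrary mechanisms, which shows that some restriction such as monotonicity is necessary. Section~\ref{sec:examples} works through three examples.

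The tools are classical. The upper bound combines the inequalities of Harris~\cite{harris,epw} and Finner~\cite{finner}; the latter was applied to causal networks by Renou et al.~\cite{renou}. The lower bound is built from noisy logical gates~\cite{pearl}. Our flow problem resembles minimum-cost multicast in network coding~\cite{ahlswede,lun}, and its violated cuts play the role of the conflict sets in Reiter's theory of diagnosis~\cite{reiter}. To our knowledge, neither the connection between anomaly scores and flows nor the resulting optimality theory has appeared before.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a directed graph on $V=\{1,\dots,n\}$ without self-loops. It may contain cycles. Let $d\ge1$ bound its in-degrees. We write $\pa(i)$ for the parents of $i$, and $\an(i)$ for its ancestors including $i$. The \emph{boundary} $\partial W$ of $W\subseteq V$ is the set of nodes outside $W$ that have a child in $W$. For a vector $v$ we write $v(W)=\sum_{u\in W}v_u$, and $|\cdot|_+$ is the positive part.

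In the normal regime, whose probability we denote by $P$, the real variables $X_i$ satisfy
\begin{equation}\label{eq:scm}
X_i=f_i(X_{\pa(i)},N_i),\qquad i\in V,
\end{equation}
with Borel functions $f_i$ and independent real noise variables $N_i$.

\begin{definition}[Monotone model]\label{def:monotone}
The model~\eqref{eq:scm} is \emph{monotone} if, for each $W\subseteq V$ and all boundary values $x_{\partial W}$ and noise values $\nu_W$, the equations of the nodes in $W$ have a unique solution $x_W=\Phi_W(x_{\partial W},\nu_W)$, and $\Phi_W$ is Borel and nondecreasing in every argument.
\end{definition}

On a DAG this just says that each $f_i$ is nondecreasing. By taking conditional quantile functions as the $f_i$, it covers every causal Bayesian network whose conditionals increase stochastically with the parents, a standard form of qualitative causal knowledge~\cite{wellman,vanderweele}. On a cyclic graph it suffices that the $f_i$ are nondecreasing and are contractions in $x$ for the maximum norm, because $\Phi_W$ is then a limit of nondecreasing iterates.

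\begin{example}[Latencies]
The latency of a service is its own processing time plus sums and maxima of the latencies of the services it calls. This is a monotone model on any acyclic call graph. Acyclic linear and max-linear models with nonnegative coefficients are also monotone, for any noise distributions.
\end{example}

A mechanism may ignore some of its parents, so $G$ only has to \emph{contain} the true graph. An edge of unknown direction can be entered in both directions. Having no structural knowledge corresponds to the complete directed graph.

We observe one anomalous sample $\tX$, and denote probability in the anomalous regime by $Q$. For $R\subsetneq V$, the hypothesis that all root causes lie in $R$ is
\[
H_R:\quad \tX_i=f_i(\tX_{\pa(i)},\tN_i)\ \text{ for all } i\notin R,\ \text{ where $\tN$ has the same law as $N$.}
\]
Nothing is assumed about $\tX_R$. Hard and soft interventions are included, and so are faults that depend on the noise of other nodes. Throughout, $m=n-|R|$.

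\subsection{Anomaly score}

We use the information-theoretic score of~\cite{budhathoki,orchard} for the upper tail:
\[
S_i(x)=-\log P(X_i\ge x)\in[0,\infty],\qquad \tS=\big(S_1(\tX_1),\dots,S_n(\tX_n)\big).
\]
The function $S_i$ is nondecreasing, and $e^{-S_i(X_i)}$ is a $p$-value:
\begin{equation}\label{eq:calib}
P(S_i(X_i)\ge a)\le e^{-a}\qquad(a\ge0).
\end{equation}
No continuity is required. Appendix~\ref{app:ext} treats two-sided scores and sign changes.

Often a score is known only to lie in an interval $[a_i,b_i]$. A hidden variable is a node of $G$ with the interval $[0,\infty]$. A value larger than anything in the normal data has $b_i=\infty$. We therefore state the main theorem for intervals. Inequalities between vectors are componentwise, and proofs are collected in Appendix~\ref{app:proofs}.

\section{Root cause analysis when only marginal scores are available}\label{sec:main}

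We begin with one group of working mechanisms. We then combine all such groups, and show that the combination leaves nothing out.

\subsection{Anomalies across a cut}

Call a pair $(i,W)$ with $i\in W\subseteq V$ a \emph{cut}. If the mechanisms in $W$ work normally, an anomaly at $i$ comes from the noise in $W$ or enters through $\partial W$.

\begin{lemma}[A boundary transmits at most its total score]\label{lem:cut}
In a monotone model, for every cut $(i,W)$, all values $x_{\partial W}$ and every finite $a\ge0$,
\[
P\Big(S_i\big(\Phi_{W,i}(x_{\partial W},N_W)\big)\ge a\Big)\le \exp\Big(-a+\sum_{k\in\partial W}S_k(x_k)\Big).
\]
\end{lemma}

For a cause-effect pair this is the monotone case of score typicality proved in~\cite{orchard}. In general the boundary nodes may be dependent, and may themselves be descendants of nodes in $W$.

A positive \emph{deficit} $s_i-s(\partial W)$ is thus evidence that $W$ contains a root cause. There are exponentially many cuts, and their deficits cannot simply be added, because overlapping cuts share noise variables.

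\subsection{Anomalies in directed graphs}

We combine the cuts by asking how much unusual noise is needed to cover all deficits at once.

\begin{definition}[Cost of an explanation]\label{def:cost}
For $a,b\in[0,\infty]^V$ let
\begin{equation}\label{eq:lp}
I_R(a,b)=\min\Big\{c(V\setminus R):\ c\in[0,\infty)^{V\setminus R},\ \ c(W)+b(\partial W)\ge a_i\ \text{ for all } i\in W\subseteq V\setminus R\Big\},
\end{equation}
with $\min\emptyset=\infty$. The \emph{cost} of explaining the scores $s$ by $R$ is $I_R(s)=I_R(s,s)$.
\end{definition}

For $i\notin R$, say that $C\subseteq V\setminus\{i\}$ \emph{separates} $R$ from $i$ if it meets every directed path from $R$ to $i$. It may contain nodes of $R$. Let $F_b(R,i)$ be the minimum of $b(C)$ over such sets. This is the maximum flow from $R$ to $i$ when each node $k\ne i$ has capacity $b_k$~\cite{ff}.

\begin{lemma}[The cost is a flow problem]\label{lem:flow}
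Let $a$ be finite. Give the nodes of $R$ unlimited supply, give each other node $u$ the supply $c_u$, and let each node $k$ send out at most $b_k$ in total. Then $c$ is feasible in~\eqref{eq:lp} if and only if, for each $i\notin R$ separately, $a_i$ units can be routed to $i$. Hence $I_R(a,b)$ is the value of a linear program of polynomial size. Moreover, for finite $s$,
\begin{equation}\label{eq:flowlaw}
I_R(s)=0\quad\Longleftrightarrow\quad s_i\le F_s(R,i)\ \text{ for all } i\notin R.
\end{equation}
\end{lemma}

\begin{theorem}[Max-flow min-cut theorem for anomaly scores]\label{thm:main}
Let $G$ be any directed graph, $R\subsetneq V$, and $0\le a\le b$ with $a$ finite. Then
\begin{equation}\label{eq:main}
\frac{e^{-I_R(a,b)}}{\big(e(d+1)\big)^{m}}\ \le\ \sup Q\big(a\le\tS\le b\big)\ \le\ e^{-I_R(a,b)},
\end{equation}
where the supremum is over all monotone models on $G$ and all anomalous samples satisfying $H_R$. The lower bound is achieved with a hard intervention on $R$.
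\end{theorem}

With $a=b=s$, the theorem says that $-I_R(s)$ is the log-likelihood of the observed scores, maximised over all monotone mechanisms, noise distributions and faults at $R$, up to an additive constant.

For the upper bound, the dual of~\eqref{eq:lp} is a fractional packing of cuts, and Finner's inequality multiplies the bounds of Lemma~\ref{lem:cut} along such a packing. For the lower bound, we let a node reach its maximum either spontaneously, or when all its parents are at their maxima and its own noise permits. The ways in which a node can reach its maximum then correspond to cuts. So the cut constraints are what is needed to keep that event as rare as its score prescribes.

\begin{corollary}[Optimal $p$-value]\label{cor:p}
Let $\Psi_m(x)=e^{-x}\sum_{l=0}^{m-1}x^l/l!$, with $\Psi_m(\infty)=0$.
\begin{enumerate}
\item[(i)] In every monotone model on $G$, $p_R(\tS)=\Psi_m(I_R(\tS))$ is a valid $p$-value for $H_R$.
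\item[(ii)] If $p(\tS)$ is any $p$-value for $H_R$ that is valid in every monotone model on $G$, then $p(s)\ge(e(d+1))^{-m}e^{-I_R(s)}$ for every finite $s$.
\end{enumerate}
Consequently $-\frac1t\log p_R(ts)\to I_R(s)$ as $t\to\infty$, and no valid $p$-value has a larger exponent for any $s$.
\end{corollary}

Taking the maximum of $p_R$ over $|R|\le r$ tests the graph itself, given at most $r$ root causes. For monotone models this removes the polytree and typicality assumptions from the falsification problem of~\cite{falsify}, and by (ii) the exponent is again optimal.

The conditions~\eqref{eq:flowlaw} are also complete: every pattern that satisfies them can occur with certainty, up to a bounded shift.

\begin{proposition}[There are no further laws]\label{prop:complete}
If $s$ is finite and $I_R(s)=0$, there are a monotone model on $G$ and a hard intervention on $R$ such that $\tS=s'$ almost surely, where $s_i-n\log2\le s_i'\le s_i$ for all $i$.
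\end{proposition}

\subsection{Anomalies in polytrees and in unknown graphs}

Keeping only the cuts with $W=\{i\}$ in~\eqref{eq:lp} gives the sum of jumps
\[
J_R(s)=\sum_{i\notin R}\big|s_i-s(\pa(i))\big|_+\ \le\ I_R(s).
\]
Up to a logarithmic recalibration of the parents' total score, this is the statistic of~\cite{orchard,falsify}, who also calibrate it with $\Psi_m$.

\begin{proposition}[When simpler statistics are optimal]\label{prop:special}
Consider finite score vectors.
\begin{enumerate}
\item[(i)] $J_R(s)=I_R(s)$ for all $R$ and $s$ if and only if $G$ is acyclic and has at most one directed path between any two nodes. This includes all polytrees.
\item[(ii)] On the complete directed graph, $I_R(s)=|\max_{i\notin R}s_i-s(R)|_+$.
\end{enumerate}
\end{proposition}

For $R=\{j\}$, the cost in (ii) is the gap to the top score used by SCORE ORDERING. The two statistics of~\cite{orchard} are therefore special cases of one flow problem, and each has the optimal exponent in its own case. As soon as $G$ has a cycle or two parallel paths, jumps lose evidence.

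\subsection{Shortlist of root cause sets via maximum flows}

Like any Fisher combination, $p_R$ is small only when the cost exceeds about $m$. In a large graph with few anomalies it is better to test one target at a time. Define
\[
\kappa(x)=\lceil x\rceil+\log\big(n(\lceil x\rceil+1)(\lceil x\rceil+2)\big),\qquad\kappa(\infty)=\infty,
\]
and apply $\kappa$ to vectors componentwise.

\begin{theorem}[Flow bound in large graphs]\label{thm:large}
In a monotone model, under $H_R$, with probability at least $1-\alpha$,
\[
\tS_i\le F_{\kappa(\tS)}(R,i)+\log(en/\alpha)\qquad\text{for all } i\notin R.
\]
\end{theorem}

Both tests can be used with estimated scores. Suppose we have $K$ independent normal observations of $X_i$, independent of $\tX$. Given $\tX$, the number of them that are at least $\tX_i$ is binomial with success probability $e^{-\tS_i}$. Exact binomial intervals~\cite{cp} with error $\beta/n$ give vectors with $a\le\tS\le b$ with probability at least $1-\beta$. Different variables need not have been recorded at the same times.

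\begin{algorithm}[ht]
\caption{\textbf{(Flow Screening)} Lists the root cause sets compatible with the scores}\label{alg:flow}
\begin{algorithmic}[1]
\REQUIRE Score intervals $[a_i,b_i]$, graph $G$, bound $r<n$ on the number of root causes, level $\alpha$
\STATE $L\gets\emptyset$
\FOR{each $R\subseteq V$ with $|R|\le r$}
\IF{$\Psi_{n-|R|}(I_R(a,b))>\alpha/2$ and $a_i\le F_{\kappa(b)}(R,i)+\log(2en/\alpha)$ for all $i\notin R$}
\STATE add $R$ to $L$
\ENDIF
\ENDFOR
\RETURN $L$
\end{algorithmic}
\end{algorithm}

Both conditions in Algorithm~\ref{alg:flow} become easier to meet when $a$ decreases or $b$ increases. By Corollary~\ref{cor:p} and Theorem~\ref{thm:large}, the true set of at most $r$ root causes is therefore listed with probability at least $1-\alpha-\beta$. For $a=b=ts$ and large $t$, the list consists exactly of the sets of size at most $r$ with $I_R(s)=0$. These are the sets that can really produce the pattern, by Proposition~\ref{prop:complete}.

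The running time is polynomial for fixed $r$. For unbounded $r$, the search is a source location problem in the sense of~\cite{sakashita}, and it is hard.

\begin{proposition}[Smallest explanations]\label{prop:np}
Given $G$, $s$ and $r$, deciding whether $I_R(s)=0$ for some $|R|\le r$ is NP-complete, even for DAGs and $s\in\{1,2\}^V$.
\end{proposition}

\subsection{A single root cause without a threshold}

Now let $G$ be a DAG with one root cause $j$, and suppose that we must name a single node $\hat\jmath$. Measure a rule by its worst-case error on anomalies of strength at least $t$:
\[
\err(t)=\sup Q\big(\hat\jmath\ne j,\ \tS_j\ge t\big).
\]
The supremum is over monotone models on $G$, nodes $j$, and samples satisfying $H_{\{j\}}$.

If $t$ is known, we can return the first node in a causal order whose score reaches $t$. By~\eqref{eq:calib} this has $\err(t)\le ne^{-t}$. A main motivation for SMOOTH TRAVERSAL is that such a threshold is not known in practice. We can determine exactly what this costs. Let $\gamma=(\sqrt5-1)/2\approx0.618$.

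\begin{algorithm}[ht]
\caption{\textbf{(Relative Traversal)} Names one root cause}\label{alg:rel}
\begin{algorithmic}[1]
\REQUIRE Scores $s_1,\dots,s_n$ and a topological order of $G$
\RETURN the first node $i$ in the order with $s_i\ge\gamma\max_k s_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The optimal threshold-free exponent]\label{thm:golden}
Let $G$ be a DAG with at least one edge.
\begin{enumerate}
\item[(i)] RELATIVE TRAVERSAL has $\err(t)\le7n\,e^{-\gamma t}$ for all $t>0$.
\item[(ii)] For $\gamma'>\gamma$, no single rule has $\err(t)=O(e^{-\gamma't})$ as $t\to\infty$. This holds even for randomised rules that are given the structural equations, the noise distributions and the whole sample $\tX$.
\end{enumerate}
\end{theorem}

To see where $\gamma$ comes from, take an edge $1\to2$ with scores $(xT,T)$, where $0<x<1$. Blaming node $2$ costs $xT$, which is a fraction $x$ of its score. Blaming node $1$ costs $(1-x)T$, which is a fraction $(1-x)/x$ of its score. The two fractions agree at $x=\gamma$.

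\subsection{Beyond monotonicity: limitations of marginal scores}

The extremal problem of Theorem~\ref{thm:main} can also be solved with no restriction on the mechanisms. All capacities then become infinite.

\begin{proposition}[Arbitrary mechanisms]\label{prop:arbitrary}
Let $G$ be a DAG and $s$ be finite. Over all models~\eqref{eq:scm} on $G$ and all samples satisfying $H_R$,
\[
\max Q(\tS=s)=e^{-I_R(s,\infty)}.
\]
\end{proposition}

The program $I_R(s,\infty)$ only requires $c(\an(i))\ge s_i$ for the nodes $i$ with $\an(i)\cap R=\emptyset$. It does not involve the scores of $R$ or of its descendants. So without some assumption on the mechanisms or the fault, a score jump downstream of a candidate is no evidence against that candidate, even on a chain.

\section{Examples}\label{sec:examples}

Our results are theoretical, so in place of experiments we give three exact calculations.

\textbf{Can a root cause with no score jump be found?} Take the edges $1\to2$, $1\to3$, $1\to4$, $2\to3$, $2\to4$ and the scores $s=(t,t,2t,2t)$. Up to bounded terms, these arise from the intervention $\tX_1=\tX_2=t$ in the model
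\[
X_1=N_1,\qquad X_2=\min(X_1,1)+N_2,\qquad X_i=\min(X_1,X_2)+N_i\quad(i=3,4),
\]
with $N_1,N_2$ standard exponential and $N_3,N_4$ uniform on $[0,1]$. Node $2$ is tied for the lowest score and shows no jump. The two statistics are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$R$ & $\{1\}$ & $\{1,3\}$ or $\{1,4\}$ & $\{1,2\}$ & any set without $1$\\
\midrule
sum of jumps $J_R(s)$ & $0$ & $0$ & $0$ & $t$\\
cost $I_R(s)$ & $t$ & $t$ & $0$ & $\ge t$\\
\bottomrule
\end{tabular}
\end{center}
The jumps suggest that node $1$ explains everything. But the sets $\{2,3\}$ and $\{2,4\}$ have boundary $\{1\}$ and deficit $t$, so each should contain a root cause. With $r=2$ and large $t$, FLOW SCREENING returns only $\{1,2\}$.

\textbf{Can a feedback loop explain its own anomaly?} Take $1\to2$ and $2\rightleftarrows3$, with $s=(t,2t,2t)$. Each node of the loop appears to be explained by the other, so $J_{\{1\}}(s)=0$. The cut $W=\{2,3\}$ has deficit $t$, and $I_{\{1\}}(s)=t$.

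\textbf{How reliable is the largest jump outside polytrees?} Let the root cause $j$ have $d\ge2$ children, which are the parents of the target $i$. Give $j$ the score $t$, each child the score $t/d$, and $i$ the score $t+t/d+1$. SMOOTH TRAVERSAL compares each node with its highest-scoring parent, and so returns $i$. A flow of value $t$ reaches $i$, so the supply $c_i=t/d+1$ is feasible. By Theorem~\ref{thm:main}, SMOOTH TRAVERSAL has error exponent at most $1/d$ on this graph. RELATIVE TRAVERSAL has exponent $\gamma$ for every $d$.

\section{Conclusion}

In a monotone system, the evidence that marginal anomaly scores carry against a set of root causes is the value of a flow problem. This holds for every directed graph, every set of root causes and every pattern of hidden or saturated scores, and it gives optimal tests that estimate no conditional distribution.

The result has limits. Optimality is over the whole class of monotone models, so joint data can give more evidence in a particular model. The factor between the two bounds in~\eqref{eq:main} is exponential in $m$, so they match for strong anomalies on a fixed graph. As in~\cite{orchard}, the $p$-values do not account for the sample having been selected by a detector. The exact cost for general graphs that mix increasing and decreasing mechanisms remains open.

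\begin{thebibliography}{99}\small
\bibitem{budhathoki} K.~Budhathoki, L.~Minorics, P.~Bl\"obaum and D.~Janzing. Causal structure-based root cause analysis of outliers. \emph{ICML}, 2022.
\bibitem{li} J.~Li, B.~B.~Chu, I.~F.~Scheller, J.~Gagneur and M.~H.~Maathuis. Root cause discovery via permutations and Cholesky decomposition. arXiv:2410.12151, 2024.
\bibitem{schkoda} D.~Schkoda and D.~Janzing. Root cause analysis of outliers in unknown cyclic graphs. \emph{AISTATS}, 2026. arXiv:2510.06995.
\bibitem{guo} X.~Guo, F.~Xie, Z.~Li, J.~Li, Y.~Zeng, Z.~Geng, R.~Cai and K.~Zhang. Discovering multiple root causes with few anomalous samples: a causal graphical approach under mean-shift interventions. arXiv:2612.09795, 2026.
\bibitem{pham} L.~Pham. Graph-free root cause analysis. arXiv:2601.21359, 2026.
\bibitem{ebtekar} A.~Ebtekar, Y.~Wang and D.~Janzing. Toward universal laws of outlier propagation. \emph{UAI}, 2025. arXiv:2502.08593.
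\bibitem{chen} P.~Chen, Y.~Qi, P.~Zheng and D.~Hou. CauseInfer: automatic and distributed performance diagnosis with hierarchical causality graph in large distributed systems. \emph{INFOCOM}, 2014.
\bibitem{orchard} W.~R.~Orchard, N.~Okati, S.~H.~Garrido Mejia, P.~Bl\"obaum and D.~Janzing. Root cause analysis of outliers with missing structural knowledge. \emph{NeurIPS}, 2025. arXiv:2406.05014.
\bibitem{falsify} W.~R.~Orchard, P.~M.~Faller and D.~Janzing. Falsifying causal graphs with outlier events. \emph{UAI}, 2026. arXiv:2607.12145.
\bibitem{harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{epw} J.~D.~Esary, F.~Proschan and D.~W.~Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38, 1967.
\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.
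\bibitem{renou} M.-O.~Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin and N.~Brunner. Limits on correlations in networks for quantum and no-signaling resources. \emph{Phys. Rev. Lett.}, 123, 2019.
\bibitem{pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{ahlswede} R.~Ahlswede, N.~Cai, S.-Y.~R.~Li and R.~W.~Yeung. Network information flow. \emph{IEEE Trans. Inform. Theory}, 46, 2000.
\bibitem{lun} D.~S.~Lun et al. Minimum-cost multicast over coded packet networks. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{reiter} R.~Reiter. A theory of diagnosis from first principles. \emph{Artificial Intelligence}, 32, 1987.
\bibitem{wellman} M.~P.~Wellman. Fundamental concepts of qualitative probabilistic networks. \emph{Artificial Intelligence}, 44, 1990.
\bibitem{vanderweele} T.~J.~VanderWeele and J.~M.~Robins. Properties of monotonic effects on directed acyclic graphs. \emph{J. Mach. Learn. Res.}, 10:699--718, 2009.
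\bibitem{ff} L.~R.~Ford and D.~R.~Fulkerson. \emph{Flows in Networks}. Princeton University Press, 1962.
\bibitem{cp} C.~J.~Clopper and E.~S.~Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. \emph{Biometrika}, 26, 1934.
\bibitem{sakashita} M.~Sakashita, K.~Makino and S.~Fujishige. Minimum cost source location problems with flow requirements. \emph{Algorithmica}, 50, 2008.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We use two published inequalities for independent real random variables $N_1,\dots,N_n$.

\emph{Harris's inequality}~\cite{harris,epw}. If the indicators of the events $A_1,\dots,A_L$ are nondecreasing functions of $N$, then $P(\bigcap_lA_l)\ge\prod_lP(A_l)$.

\emph{Finner's inequality}~\cite{finner}. Suppose that $A_l$ depends only on $N_{W_l}$, and that weights $y_l>0$ satisfy $\sum_{l:\,u\in W_l}y_l\le1$ for each $u$. Then $P(\bigcap_lA_l)\le\prod_lP(A_l)^{y_l}$. This is often stated with sums equal to one; adding events of probability one gives the present form.

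\subsection{Proof of Lemma~\ref{lem:cut}}

Let $A$ be the event in the lemma, and let $E_k=\{X_k\ge x_k\}$ for $k\in\partial W$. If some $P(E_k)=0$, the bound is infinite, so assume otherwise. Since $X=\Phi_V(N)$, all these events are nondecreasing in $N$.

The vector $X_W$ solves the equations of $W$ with boundary values $X_{\partial W}$. By uniqueness, $X_W=\Phi_W(X_{\partial W},N_W)$. On $A\cap\bigcap_kE_k$ we therefore have $X_i\ge\Phi_{W,i}(x_{\partial W},N_W)$, and so $S_i(X_i)\ge a$. Harris's inequality and~\eqref{eq:calib} give
\[
P(A)\prod_{k\in\partial W}e^{-S_k(x_k)}\le P\Big(A\cap\bigcap_kE_k\Big)\le e^{-a}.
\]

\subsection{Proof of Lemma~\ref{lem:flow}}

Split each node $u$ into $u^-$ and $u^+$, joined by an arc $u^-\to u^+$ of capacity $b_u$. For each edge $k\to u$ add an arc $k^+\to u^-$ of infinite capacity. Add a source with an arc to each $u^-$, of capacity $c_u$ if $u\notin R$ and of infinite capacity otherwise. Routing to $i$ means sending a flow from the source to $i^-$.

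Consider a network cut of finite capacity with sink side $T\ni i^-$, and let $W=\{u:u^-\in T\}$. Finiteness forces $W\cap R=\emptyset$, and $k^+\in T$ for every $k\in\partial W$. So the capacity is at least $c(W)+b(\partial W)$. Conversely, for $i\in W\subseteq V\setminus R$, the sink side $\{u^-:u\in W\}\cup\{u^+:u\in W\cup\partial W\}$ has exactly this capacity. The first claim now follows from the max-flow min-cut theorem~\cite{ff}. Using $c$ and one flow for each target as variables gives a linear program of polynomial size.

We also have
\begin{equation}\label{eq:F}
F_b(R,i)=\min\{b(\partial W):\ i\in W\subseteq V\setminus R\}.
\end{equation}
Indeed, each such $\partial W$ separates $R$ from $i$. Conversely, if $C$ separates $R$ from $i$, let $W$ be the set of nodes with a directed path to $i$ that avoids $C$. Then $i\in W\subseteq V\setminus R$ and $\partial W\subseteq C$. Since $I_R(s)=0$ means that $c=0$ is feasible, \eqref{eq:flowlaw} follows from~\eqref{eq:F}.

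\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}\label{app:upper}

The function $x\mapsto P(X_k\ge x)$ is nonincreasing and left-continuous, and tends to $0$ as $x\to\infty$. So for $b_k<\infty$ the set $\{x:S_k(x)\le b_k\}$ is empty or of the form $(-\infty,t_k]$. If one of these sets is empty, the event in the theorem is empty. Assume that none is.

Only cuts $(i,W)$ with $W\cap R=\emptyset$ and $b(\partial W)<\infty$ constrain~\eqref{eq:lp}. For each of them define
\[
A_{i,W}=\Big\{S_i\big(\Phi_{W,i}(t_{\partial W},\tN_W)\big)\ge a_i\Big\}.
\]
This event depends only on $\tN_W$. Since $S_k(t_k)\le b_k$, Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:A}
Q(A_{i,W})\le e^{-(a_i-b(\partial W))}.
\end{equation}

Under $H_R$ we have $\tX_W=\Phi_W(\tX_{\partial W},\tN_W)$. If $a\le\tS\le b$, then $\tX_{\partial W}\le t_{\partial W}$. Hence $\tX_i\le\Phi_{W,i}(t_{\partial W},\tN_W)$, and $A_{i,W}$ occurs. Thus $\{a\le\tS\le b\}$ is contained in every $A_{i,W}$, whatever the fault is.

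The program~\eqref{eq:lp} is feasible because $a$ is finite. By linear programming duality there are weights $y_{i,W}\ge0$ with
\[
\sum_{(i,W):\,u\in W}y_{i,W}\le1\ \text{ for all } u,\qquad \sum_{(i,W)}y_{i,W}\big(a_i-b(\partial W)\big)=I_R(a,b).
\]
Apply Finner's inequality to the cuts of positive weight, and then~\eqref{eq:A}:
\[
Q(a\le\tS\le b)\le\prod_{y_{i,W}>0}Q(A_{i,W})^{y_{i,W}}\le e^{-I_R(a,b)}.
\]

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}\label{app:lower}

\emph{Step 1: the mechanisms.} Define
\[
f_u(x_{\pa(u)},\nu)=
\begin{cases}
1,&\nu\ge2,\\[2pt]
\dfrac{\mathbf 1\{\nu\ge1\}+\sum_{k\in\pa(u)}\min(x_k,1)}{1+|\pa(u)|},&\nu<2.
\end{cases}
\]
These functions are at most $1$ and nondecreasing. They are Lipschitz in $x$ with constant $d/(d+1)$ in the maximum norm. So they define a monotone model, also when $G$ has cycles. For $\nu<2$, we have $f_u=1$ exactly when $\nu\ge1$ and all parents are at least $1$.

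Given parameters $z_u,\beta_u\in[0,1]$, let $N_u=2$ with probability $z_u$, let $N_u=1$ with probability $(1-z_u)\beta_u$, and let $N_u=0$ otherwise. Keep $\beta$ fixed, and let $g_i(z)$ be the probability of $X_i=1$ when $z_i$ is replaced by $0$. This is a polynomial in $z$, and
\begin{equation}\label{eq:marg}
e^{-S_i(1)}=P(X_i=1)=z_i+(1-z_i)g_i(z).
\end{equation}

\emph{Step 2: reaching the maximum requires a cut.} Let $\mathcal W_i$ be the family of sets $W\ni i$ in which every node has a directed path to $i$ inside $W$. Suppose that $X_i=1$ and $N_i\ne2$. Let $W$ be the set of nodes with a directed path to $i$ on which no node has noise $2$. Then $W\in\mathcal W_i$, and $N_k=2$ for all $k\in\partial W$.

If $u\in W$ and $X_u=1$, then $N_u=1$ and all parents of $u$ equal $1$. Following the paths backwards from $i$ shows that $N_u=1$ for every $u\in W$. A union bound over $W$ gives
\begin{equation}\label{eq:g}
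g_i(z)\le\sum_{W\in\mathcal W_i}\ \prod_{u\in W}\beta_u\prod_{k\in\partial W}z_k.
\end{equation}

\emph{Step 3: counting the cuts.} Put $q=1/(d+1)$ and $\theta=1/(e(d+1))$, so that $\theta\le q(1-q)^d$. Declare each node open independently with probability $q$. If $i$ is open, the nodes with an open directed path to $i$ form a member of $\mathcal W_i$. This member is $W$ exactly when $W$ is open and $\partial W$ is closed. Since $|\partial W|\le d|W|$,
\begin{equation}\label{eq:count}
\sum_{W\in\mathcal W_i}\theta^{|W|}\le\sum_{W\in\mathcal W_i}q^{|W|}(1-q)^{|\partial W|}=q\le\tfrac12.
\end{equation}

Let $c$ be optimal in~\eqref{eq:lp}. Choose $\beta_u=\theta e^{-c_u}$ for $u\notin R$, and $\beta_u=0$ for $u\in R$. Then only sets disjoint from $R$ contribute to~\eqref{eq:g}. For every $z$ in the box $Z=\prod_k[0,e^{-b_k}]$, feasibility of $c$ and~\eqref{eq:count} give
\begin{equation}\label{eq:gsmall}
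g_i(z)\le\sum_{W\in\mathcal W_i,\ W\cap R=\emptyset}\theta^{|W|}e^{-c(W)-b(\partial W)}\le\tfrac12e^{-a_i}.
\end{equation}
For $i\in R$ the sum is empty.

\emph{Step 4: calibrating all scores at once.} Consider the map $\Gamma$ on $Z$ with coordinates
\[
\Gamma_i(z)=\frac{|e^{-b_i}-g_i(z)|_+}{1-g_i(z)}.
\]
It is continuous by~\eqref{eq:gsmall}. It maps $Z$ into $Z$, because $(p-g)/(1-g)\le p$ for $p\le1$ and $0\le g<1$. By Brouwer's theorem it has a fixed point $z$. At this point, \eqref{eq:marg} becomes
\[
P(X_i=1)=g_i(z)+|e^{-b_i}-g_i(z)|_+=\max\big(g_i(z),e^{-b_i}\big)\in[e^{-b_i},e^{-a_i}].
\]
Thus $a_i\le S_i(1)\le b_i$ for every $i\in V$.

\emph{Step 5: the fault.} Set $\tX_u=1$ for $u\in R$, and solve the remaining equations. If $\tN_u\ge1$ for all $u\notin R$, the all-ones vector solves them, and it is the only solution. We have $Q(\tN_u\ge1)=z_u+(1-z_u)\beta_u\ge\beta_u$. Therefore
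\[
Q(a\le\tS\le b)\ge Q\big(\tX=(1,\dots,1)\big)\ge\prod_{u\notin R}\beta_u=\theta^me^{-I_R(a,b)}.
\]

\subsection{Proof of Corollary~\ref{cor:p}}

(i) Let $C_u$ be the function $\nu\mapsto-\log P(N_u\ge\nu)$ evaluated at $\tN_u$. These variables are independent and almost surely finite, and $Q(C_u\ge x)\le e^{-x}$.

Fix a realisation $(\tilde x,\tilde\nu)$ of $(\tX,\tN)$ and a cut $(i,W)$ with $W\cap R=\emptyset$. Then $\tilde x_W=\Phi_W(\tilde x_{\partial W},\tilde\nu_W)$. Apply Lemma~\ref{lem:cut} with boundary values $\tilde x_{\partial W}$ and any finite $a\in[0,S_i(\tilde x_i)]$. The event in the lemma contains $\{N_W\ge\tilde\nu_W\}$, which has probability $e^{-C(W)}$. Taking logarithms, and then the supremum over $a$, gives
\[
\tS_i\le C(W)+\tS(\partial W).
\]
So $(C_u)_{u\notin R}$ is feasible in~\eqref{eq:lp}, and $I_R(\tS)\le C(V\setminus R)$. The right side is stochastically dominated by a sum of $m$ independent standard exponentials, whose survival function is $\Psi_m$. Hence $Q(p_R(\tS)\le\alpha)\le\alpha$.

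(ii) Validity gives $Q(\tS=s)\le Q(p(\tS)\le p(s))\le p(s)$ in every monotone model under $H_R$. Apply the lower bound of Theorem~\ref{thm:main} with $a=b=s$.

The final claim follows from $I_R(ts)=tI_R(s)$ and $e^{-x}\le\Psi_m(x)\le(1+x)^{m-1}e^{-x}$.

\subsection{Proof of Proposition~\ref{prop:complete}}

Use the model of Appendix~\ref{app:lower} with $z_u=e^{-s_u}$, with $\beta_u=1$ for $u\notin R$, and with $\beta_u=0$ for $u\in R$. Since $c=0$ is feasible, each of the at most $2^{n-1}$ terms in~\eqref{eq:g} is at most $e^{-s_i}$. By~\eqref{eq:marg}, $e^{-s_i}\le P(X_i=1)\le2^ne^{-s_i}$. Now $\tN_u\ge1$ almost surely for $u\notin R$. So setting the nodes of $R$ to $1$ makes every variable equal to $1$, and we can take $s_i'=S_i(1)$.

\subsection{Proof of Proposition~\ref{prop:special}}

(i) Suppose that $G$ is acyclic with unique directed paths, and let $c_u=|s_u-s(\pa(u))|_+$. Fix $i\in W\subseteq V\setminus R$. Starting from $s_i$, substitute the inequality $s_u\le c_u+s(\pa(u))$ for as long as a term $s_u$ with $u\in W$ remains. This terminates by acyclicity. Each occurrence of a node corresponds to a different directed path from that node to $i$, so each node occurs at most once. Hence $s_i\le c(W)+s(\partial W)$. Thus $c$ is feasible and $I_R(s)=J_R(s)$.

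For the converse take $R=\emptyset$. The cuts with $W=V$ give $I_\emptyset(s)\ge\max_is_i$. If $G$ has a directed cycle, put $s=1$ on it and $s=0$ elsewhere. Then $J_\emptyset(s)=0<I_\emptyset(s)$. If $G$ is acyclic and has two distinct directed paths with the same endpoints, delete their common final edges. We obtain two paths from a node $u$ that enter a node $v$ through different parents. Put $s_v=2$, put $s=1$ on the other nodes of the two paths, and put $s=0$ elsewhere. Only $u$ can have a positive jump, so $J_\emptyset(s)\le1<2\le I_\emptyset(s)$.

(ii) Let $k$ have the largest score outside $R$. The cut $(k,V\setminus R)$ gives $I_R(s)\ge|s_k-s(R)|_+$. Place exactly this supply at $k$. A set $W\subseteq V\setminus R$ containing $k$ has $\partial W\supseteq R$, and a nonempty one that omits $k$ has $k\in\partial W$. In both cases $c(W)+s(\partial W)\ge s_k$, so all constraints hold.

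\subsection{Proof of Theorem~\ref{thm:large}}

Let $C$ separate $R$ from $i$. Apply the upper bound of Theorem~\ref{thm:main} with the interval $[x,\infty]$ at $i$, the intervals $[0,l_k]$ at $k\in C$, and $[0,\infty]$ elsewhere. By~\eqref{eq:F} the cost is at least $x-l(C)$. So under $H_R$,
\begin{equation}\label{eq:sep}
Q\big(\tS_i\ge x,\ \tS_k\le l_k\text{ for all }k\in C\big)\le e^{-x+l(C)}.
\end{equation}

Let $\lambda=\log(en/\alpha)$. If the claimed inequality fails at $i$, then some separating set $C$ has finite scores and satisfies $\tS_i>\lambda+\sum_{k\in C}\kappa(l_k)$, where $l_k=\lceil\tS_k\rceil$. For fixed $i$, $C$ and nonnegative integers $(l_k)$, inequality~\eqref{eq:sep} bounds the probability of this event by
\[
e^{-\lambda}\prod_{k\in C}\frac1{n(l_k+1)(l_k+2)}.
\]
Since $\sum_{l\ge0}1/((l+1)(l+2))=1$, the sum over $(l_k)$ is $e^{-\lambda}n^{-|C|}$. The sum over $C\subseteq V\setminus\{i\}$ is at most $e^{-\lambda}(1+1/n)^{n-1}\le e^{1-\lambda}$. The sum over $i$ is at most $ne^{1-\lambda}=\alpha$.

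\subsection{Proof of Proposition~\ref{prop:np}}

Membership in NP follows from Lemma~\ref{lem:flow}. We reduce from set cover, assuming that every element lies in some set. Create a node for each set, a node for each element, and a node $\rho$. Add edges from $\rho$ to all other nodes, and from each set to its elements. Give the elements score $2$ and all other nodes score $1$.

Suppose $R$ consists of $\rho$ and a cover. Then each element has at least two parents in $R$, and each set node has one. So $I_R(s)=0$.

Conversely, suppose $I_R(s)=0$. Then $\rho\in R$, since $\partial\{\rho\}=\emptyset$. An element together with all sets containing it has boundary $\{\rho\}$ and deficit $1$, so it meets $R$. Dropping $\rho$ and replacing each element in $R$ by a set containing it gives a cover of size at most $|R|-1$.

\subsection{Proof of Theorem~\ref{thm:golden}}

We use the identities $1/\gamma=1+\gamma$ and $1-\gamma=\gamma^2$.

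(i) Suppose that $\tS_j\ge t$ and that the rule does not return $j$. Then either an earlier node passes the test, or $j$ fails it.

In the first case, some $i$ before $j$ in the order has $\tS_i\ge\gamma t$. The empty set separates $\{j\}$ from $i$. By~\eqref{eq:sep}, this has probability at most $e^{-\gamma t}$ for each $i$.

In the second case, $\tS_j$ is finite and some $i\ne j$ has $\tS_i>(1+\gamma)\tS_j$. Split according to the integer $l\ge0$ with $t+l\le\tS_j<t+l+1$. By~\eqref{eq:sep} with $C=\{j\}$, the probability for each $i$ is at most
\[
\sum_{l\ge0}e^{-(1+\gamma)(t+l)+t+l+1}=\frac{e}{1-e^{-\gamma}}\,e^{-\gamma t}<6e^{-\gamma t}.
\]
Summing both cases over $i$ proves (i).

(ii) Let $1\to2$ be an edge. Consider the monotone model $X_2=X_1+N_2$ and $X_u=N_u$ for $u\ne2$, with standard exponential noise. For $x,y\ge0$, its scores are $S_1(x)=x$ and $S_2(y)=y-\log(1+y)$. For $T\ge3$ consider the unit square
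\[
B=[\gamma T,\gamma T+1]\times[T,T+1].
\]
Every $(x,y)\in B$ has $y>x$. We compare two faults in this one model.
\begin{itemize}
\item Node $1$ is replaced by an independent uniform variable on $[\gamma T,\gamma T+1]$. Then $\tS_1\ge\gamma T$. On $B$, the density of $(\tX_1,\tX_2)$ is $e^{-(y-x)}\ge e^{-\gamma^2T-1}$.
\item Node $2$ is replaced by an independent uniform variable on $[T,T+1]$. Then $\tS_2\ge T-\log(1+T)$. On $B$, the density is $e^{-x}\ge e^{-\gamma T-1}$.
\end{itemize}
The other coordinates are independent of these two and have the same law under both faults. So the probability $h(x,y)$ that a given rule returns node $1$ when $(\tX_1,\tX_2)=(x,y)$ is the same under both.

If $\int_Bh\le\frac12$, the first fault gives $\err(\gamma T)\ge\frac12e^{-\gamma(\gamma T)-1}$. Otherwise the second fault gives $\err(T-\log(1+T))\ge\frac12e^{-\gamma T-1}$. For large $T$, either inequality contradicts $\err(t)=O(e^{-\gamma't})$.

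\subsection{Proof of Proposition~\ref{prop:arbitrary}}

With infinite capacities, only cuts $(i,W)$ with $W\cap R=\emptyset$ and $\partial W=\emptyset$ constrain~\eqref{eq:lp}. For such a cut, $\tX_i$ is a function of $\tN_W$ and has its normal law. So the event $\{\tS_i\ge s_i\}$ depends only on $\tN_W$ and has probability at most $e^{-s_i}$. Duality and Finner's inequality, as in Appendix~\ref{app:upper}, give $Q(\tS=s)\le e^{-I_R(s,\infty)}$.

To attain this bound, let $c$ be optimal. Let $N_u$ encode two independent bits $B_u$ and $Z_u$. Take $P(B_u=1)=e^{-c_u}$ for $u\notin R$, and $B_u=0$ for $u\in R$. Put $X_u=1$ if $B_u=1$ and all parents of $u$ equal $1$. Otherwise put $X_u=2Z_u$.

Then $X_u=1$ exactly when $B_k=1$ for all $k\in\an(u)$. The probability $\pi_u$ of this event is $0$ if $\an(u)$ meets $R$, and is $e^{-c(\an(u))}\le e^{-s_u}$ otherwise. We can therefore choose $z_u=P(Z_u=1)$ so that
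\[
P(X_u\ge1)=\pi_u+(1-\pi_u)z_u=e^{-s_u}.
\]
After setting the nodes of $R$ to $1$, all variables equal $1$ with probability $e^{-c(V\setminus R)}$. On this event $\tS=s$.

\section{Two-sided scores and continuous variables}\label{app:ext}

\paragraph{Two-sided scores.} Let $S_i^-(x)=-\log P(X_i\le x)$, and let $S_i^\pm=|\max(S_i,S_i^-)-\log2|_+$ be the score of the usual two-sided $p$-value. In a monotone model under $H_R$, for finite $a$,
\begin{equation}\label{eq:two}
Q(a\le\tS^\pm\le b)\le e^{-I_R(a,\,b+\log2)}.
\end{equation}
To prove this, note that $-X$ also follows a monotone model, with noise $-N$. The inequality $\tS_k^\pm\le b_k$ bounds both one-sided scores by $b_k+\log2$. For $a_i>0$, the inequality $\tS^\pm_i\ge a_i$ forces one of them to be at least $a_i+\log2$. In Appendix~\ref{app:upper}, replace $A_{i,W}$ by the union of the corresponding events for $X$ and for $-X$, with these shifted thresholds. The union still depends only on $\tN_W$. Its probability is at most $2\exp(-a_i-\log2+b(\partial W)+|\partial W|\log2)$. Cuts with $a_i=0$ impose no constraint and can be omitted. Duality and Finner's inequality now give~\eqref{eq:two}.

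Two-sided scores do not change when a variable is replaced by its negative. So~\eqref{eq:two} holds for every model that becomes monotone after some variables change sign, and the signs need not be known. On a polytree the signs can be chosen one edge at a time. This covers every polytree in which each mechanism is stochastically increasing or decreasing in each parent, and in particular every linear model on a polytree.

\paragraph{Continuous variables.} The model of Appendix~\ref{app:lower} is discrete, which lets it produce a given score vector exactly. On a DAG the exponent is the same if all conditionals must have densities, as is assumed in~\cite{orchard}.

With the parameters of Appendix~\ref{app:lower}, let $Y_u$ given its parents be uniform on $[1,2)$ with probability
\[
z_u+(1-z_u)\beta_u\mathbf 1\{Y_k\ge1\text{ for all }k\in\pa(u)\},
\]
and uniform on $[0,1)$ otherwise. These conditionals have densities and are stochastically increasing. The indicators of $Y_u\ge1$ have the same joint law as those of $X_u=1$, both normally and after setting the nodes of $R$ to $1$. For $0\le v<1$, the score of $Y_u=1+v$ is $S_u(1)-\log(1-v)$. Hence, for every $\varepsilon>0$, the scores lie between $a$ and $b+\varepsilon$ with probability at least $\big(\theta(1-e^{-\varepsilon})\big)^me^{-I_R(a,b)}$.

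\end{document}
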